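# Peak-optimal steady-state assignment: the sharp price of using only the Sylvester equation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Moment assignment shapes the steady state of a linear plant through a Sylvester equation, so the steady state is linear in the state of the signal generator. We determine how much this restriction can cost in peak tracking error, or in peak input under exact assignment. The plant is known and has order $n$, the generator is neutrally stable and has order $\nu$, and the usual spectral, stabilizability and detectability conditions hold. The worst-case ratio between the best linear and the best nonlinear compensator is then of order $\min\{n,\sqrt\nu\}$ over arbitrary compact invariant sets of generator states. Over invariant ellipsoids it is of order $\min\{\sqrt n,\sqrt\nu\}$. Both orders are attained by stable plants without transmission zeros whose transfer matrices have only two entries. Linear time-varying compensators do not reduce the loss, whereas polynomial compensators of order $n+\nu$ approach the nonlinear optimum.

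## I. Introduction

Consider a linear time-invariant (LTI) plant driven by a signal generator,
$$
\dot x=Ax+Bu+P\omega,\qquad y=Cx+Du+Q\omega,\qquad \dot\omega=S\omega, \tag{1}
$$
where $x\in\mathbb R^n$, $u\in\mathbb R^m$, $y\in\mathbb R^p$ and $\omega\in\mathbb R^\nu$. If $\Pi S=A\Pi+P$, the matrix $M_{\rm open}=C\Pi+Q$ is the open-loop *moment* [2]. Jang and Lee [1] showed that a compensator with moment $M_{\rm c}$ changes it to $M_{\rm open}+\mathcal T_S(M_{\rm c})$. Here $\mathcal T_S$ is the moment transfer operator, also studied in [3]. Assigning $M_{\rm des}$ thus amounts to solving
$$
\mathcal T_S(M_{\rm c})=\Delta M:=M_{\rm des}-M_{\rm open}. \tag{2}
$$
When (2) has no solution, [1, Remark 2] proposes to minimize the residual in a norm chosen by the designer. When it has many solutions, one can minimize the input, as in the allocation methods of [4].

Either optimization searches only among steady states that are linear in $\omega$, and for peak criteria this can be restrictive. Regulation under input saturation was studied in [5]. Valmorbida and Galeani [6], in the work closest to ours, computed polynomial steady states of over-actuated linear plants in order to enlarge the set of signals that can be regulated within input bounds. Related phenomena are the advantage of nonlinear control against arbitrary bounded disturbances [7] and peak reduction by reserved tones in communications [8]. To our knowledge, the largest possible advantage for given plant and generator orders has not been determined.

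In this paper we determine it up to absolute constants, for neutrally stable generators and under the hypotheses of the synthesis in [1].

| Set of generator states | Worst-case ratio of linear to nonlinear peak |
|---|---|
| compact and invariant | $\Theta(\min\{n,\sqrt\nu\})$ |
| invariant ellipsoid | $\Theta(\min\{\sqrt n,\sqrt\nu\})$ |

The second row is the case where the moment is measured in the spectral norm. The upper bounds in the first row come from standard averaging and Hankel estimates. The main contributions are an example that attains both of them simultaneously, with $n=O(\sqrt\nu)$, and the improvement from $n$ to $\sqrt n$ on ellipsoids.

Section II formulates the problem. Section III identifies what linear and nonlinear compensators can achieve. Section IV proves the upper bounds for general sets (IV-A) and ellipsoids (IV-B). Section V constructs the matching examples. Sections VI and VII give a small numerical example and conclusions.

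*Notation:* $|\cdot|$ is the Euclidean norm, $\sigma(\cdot)$ the spectrum, and $\dagger$ the Moore–Penrose inverse. We write $a\lesssim b$ if $a\le cb$ for an absolute constant $c$. The asymptotic peak of a signal is $\|v\|_a=\lim_{T\to\infty}\operatorname{ess\,sup}_{t\ge T}|v(t)|$.

If $\psi(\lambda)=\int e^{-i\lambda t}dk(t)$ for a finite scalar or row-vector measure $k$, then $\|\psi\|_{\mathcal W}$ is the total variation of $k$. This norm is submultiplicative, is invariant under translation and dilation, and satisfies $\|\psi\|_{\mathcal W}\le\|\psi\|_2+\|\psi'\|_2$. We fix a smooth even function $\beta:\mathbb R\to[0,1]$ that equals one on $[-1,1]$ and vanishes outside $[-2,2]$.

## II. Problem formulation

### A. Plant and generator

**Standing assumption.** We have $n,\nu\ge1$, $S^\top=-S$ and $\sigma(A)\cap\sigma(S)=\emptyset$. The pair $(A,B)$ is stabilizable, and $(C,A)$ and $(M_{\rm open},S)$ are detectable.

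Apart from skew symmetry, these are the hypotheses of the synthesis in [1]. Skew symmetry holds in suitable coordinates for every generator of constants and sinusoids.

Replace $x$ by $x-\Pi\omega$ and put $e=y-M_{\rm des}\omega$. Then (1) becomes
$$
\dot x=Ax+Bu,\qquad e=Cx+Du-\Delta M\omega,\qquad \omega(t)=e^{St}\omega_0. \tag{3}
$$
Let $W(s)=C(sI-A)^{-1}B+D$ and $\Lambda=\{\lambda\in\mathbb R:i\lambda\in\sigma(S)\}$. Let $E_\lambda$ be the orthogonal projection onto $\ker(S-i\lambda I)$, so that $E_\lambda=0$ for $\lambda\notin\Lambda$. The moment transfer operator is
$$
\mathcal T_S(M)=\sum_{\lambda\in\Lambda}W(i\lambda)ME_\lambda .
$$

### B. Peak error and peak effort

We treat two problems together, each with a cost signal $v$.

* **Error problem.** Here $v=e$. A trajectory of (3) is *admissible* if $x$ and $u$ are essentially bounded on $[0,\infty)$. Every real $M_{\rm c}$ is *feasible*, and $V(M_{\rm c})=\mathcal T_S(M_{\rm c})-\Delta M$.
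* **Effort problem.** Here $v=u$, and (2) is assumed solvable. Admissibility also requires $\|e\|_a=0$. A real $M_{\rm c}$ is feasible if it solves (2), and $V(M_{\rm c})=M_{\rm c}$.

A feasible moment gives an admissible steady state with $u=M_{\rm c}\omega$ and $v=V(M_{\rm c})\omega$.

Let $\Omega\subset\mathbb R^\nu$ be nonempty, compact and invariant under $e^{St}$. Let $\gamma(\omega_0)$ be the infimum of $\|v\|_a$ over all admissible trajectories with $\omega(0)=\omega_0$. Define
$$
\gamma_{\rm lin}=\inf_{M_{\rm c}\text{ feasible}}\ \max_{\omega\in\Omega}|V(M_{\rm c})\omega|,
\qquad
\gamma_*=\sup_{\omega_0\in\Omega}\gamma(\omega_0)\le\gamma_{\rm lin}.
$$
No compensator with admissible trajectories can guarantee less than $\gamma_*$, even if it is told $\omega_0$.

### C. Problem statement

**Question 1.** Can output feedback approach $\gamma_*$, and can a linear time-varying compensator improve on $\gamma_{\rm lin}$?

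**Question 2.** How large can $\gamma_{\rm lin}/\gamma_*$ be for given $n$ and $\nu$?

**Question 3.** Does the answer change if $\Omega$ is an ellipsoid centered at the origin?

## III. Achievable steady states

### A. Frequency decomposition

For bounded $g$, let $\langle g\rangle$ be the limit of $T^{-1}\int_0^Tg\,dt$ along a fixed free ultrafilter on the positive integers. Put $\hat g(\lambda)=\langle g(t)e^{-i\lambda t}\rangle$. Bessel's inequality gives $\sum_\lambda|\hat g(\lambda)|^2\le\|g\|_a^2$. Integration by parts shows that every admissible trajectory satisfies
$$
i\lambda\hat x=A\hat x+B\hat u,\qquad \hat e=C\hat x+D\hat u-\Delta ME_\lambda\omega_0
\qquad(\lambda\in\mathbb R). \tag{4}
$$
In the effort problem, $\hat e=0$.

We use the classical Bochner–Fejér kernels. Given a finitely generated subgroup $\Gamma\subset\mathbb R$, choose a $\mathbb Z$-basis and multiply the Fejér kernels at the basis frequencies. The product $q(t)=\sum_{\lambda\in\Gamma}q_\lambda e^{i\lambda t}$ is a nonnegative trigonometric polynomial of mean one. Each $q_\lambda$ tends to one as the order of the kernels grows. Moreover,
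$$
g_q(t):=\sum_\lambda q_\lambda\hat g(\lambda)e^{i\lambda t}=\langle g(\cdot)\,q(t-\cdot)\rangle,
\qquad\text{so}\qquad \sup_t|g_q(t)|\le\|g\|_a. \tag{5}
$$

### B. Polynomial and linear compensators

The first theorem answers Question 1. Part (a) shows that polynomial steady states of the kind used in [6] suffice. Part (b) is an averaging argument familiar from [9].

**Theorem 1.** *In either problem the following hold.*

*(a) For each $\epsilon>0$ there is a time-invariant polynomial output-feedback compensator of order $n+\nu$ for which all closed-loop trajectories are admissible and $\|v\|_a\le\gamma_*+\epsilon$ whenever $\omega_0\in\Omega$. An LTI compensator achieves $\gamma_{\rm lin}+\epsilon$.*

*(b) If a family of admissible trajectories depends linearly on $\omega_0\in\mathbb R^\nu$, then $\sup_{\omega_0\in\Omega}\|v\|_a\ge\gamma_{\rm lin}$. This applies to any linear compensator whose zero-state responses are admissible, including time-varying and infinite-dimensional ones.*

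*Proof.* (a) Call a pair of real polynomial maps $\pi=(\pi_x,\pi_u)$ a *steady state* if
$$
\frac{\partial\pi_x}{\partial\omega}S\omega=A\pi_x+B\pi_u
$$
and, in the effort problem, $C\pi_x+D\pi_u=\Delta M\omega$. Write $\pi_v$ for its cost map. Fix a linear steady state $\pi^0$.

Take $\omega_0\in\Omega$ and an admissible trajectory with $\|v\|_a<\gamma_*+\epsilon$. Let $\Gamma$ be generated by the symmetric set $\{\lambda:E_\lambda\omega_0\ne0\}$. For each $\lambda\in\Gamma$, a product of the linear forms $(E_{\lambda'}\omega_0)^*\omega/|E_{\lambda'}\omega_0|^2$ gives a polynomial $\chi_\lambda$ with
$$
\chi_\lambda(e^{St}\omega)=e^{i\lambda t}\chi_\lambda(\omega),\qquad\chi_\lambda(\omega_0)=1.
$$
Put $\delta(t)=(x(t),u(t))-\pi^0(\omega(t))$. By (4),
$$
\pi=\pi^0+\operatorname{Re}\sum_\lambda q_\lambda\hat\delta(\lambda)\chi_\lambda
$$
is a steady state. Along $e^{St}\omega_0$ its cost is $v_q+(v^0-v^0_q)$, where $v^0$ is the cost of $\pi^0$. By (5), the supremum of this cost is below $\gamma_*+\epsilon$ when $q$ has sufficiently high order.

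Let $\mathcal G$ be the closure of $\{e^{St}\}$, a compact group. The set $\{\omega:\max_{G\in\mathcal G}|\pi_v(G\omega)|<\gamma_*+\epsilon\}$ is open, is invariant, and contains $\omega_0$. Finitely many such sets, belonging to steady states $\pi^j$, cover $\Omega$.

Take a subordinate continuous partition of unity and average it over $\mathcal G$. Approximate its members uniformly on $\Omega$ by polynomials, and average again to obtain invariant polynomials $\theta_j$. Since the $\theta_j$ are constant along the generator flow,
$$
\pi=\pi^0+\sum_j\theta_j(\pi^j-\pi^0)
$$
is a steady state. For a close enough approximation, $|\pi_v|\le\gamma_*+\epsilon$ on $\Omega$.

The pair $([C\ \ M_{\rm open}],\operatorname{blkdiag}(A,S))$ is detectable by the PBH test. Let $(\xi_x,\xi_\omega)$ be the state of a Luenberger observer for $(x,\omega)$. Choose $K$ with $A+BK$ Hurwitz, and apply
$$
u=\pi_u(\xi_\omega)+K\big(\xi_x-\pi_x(\xi_\omega)\big).
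$$
The observer error decays exponentially and $\omega$ is bounded. Hence $x-\pi_x(\omega)$ obeys a linear equation with matrix $A+BK$ and exponentially decaying forcing. It follows that $(x,u)-\pi(\omega)\to0$. A linear $\pi$ gives the LTI statement.

(b) Write $u(t)=U(t)\omega_0$ and $v(t)=Y(t)\omega_0$, and set
$$
M_{\rm c}=\langle U(t)e^{-St}\rangle=\sum_\lambda\hat U(\lambda)E_\lambda .
$$
By (4), $M_{\rm c}$ is feasible and $V(M_{\rm c})=\langle Y(t)e^{-St}\rangle$. For $\omega\in\Omega$, invariance gives
$$
|V(M_{\rm c})\omega|\le\Big\|\max_{\omega_0\in\Omega}|Y(\cdot)\omega_0|\Big\|_a=\sup_{\omega_0\in\Omega}\|Y(\cdot)\omega_0\|_a .
$$
The equality follows by taking finite nets in $\Omega$, since $Y$ is bounded. ∎

## IV. Upper bounds on the loss

### A. The least-squares moment

All our upper bounds are achieved by a single real feasible moment, which does not depend on $\Omega$:
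$$
M_{\rm ls}=\sum_{\lambda\in\Lambda}W(i\lambda)^\dagger\Delta ME_\lambda,\qquad V_{\rm ls}=V(M_{\rm ls}).
$$
Its cost signal can be recovered from that of any admissible trajectory by a limit of rational filters.

**Lemma 1.** *There are rational matrices $\Psi_\varepsilon(\lambda)$, $\varepsilon>0$, of McMillan degree at most $2n$, which are Hermitian with $0\le\Psi_\varepsilon\le I$ on $\mathbb R$, such that every admissible trajectory satisfies*
$$
\lim_{\varepsilon\to0}\Psi_\varepsilon(\lambda)\hat v(\lambda)=V_{\rm ls}E_\lambda\omega_0\qquad(\lambda\in\mathbb R). \tag{6}
$$

*Proof.* Write $W=W(i\lambda)$ and $W^*=W(-i\lambda)^\top$. Set $Z_\varepsilon=W^*(WW^*+\varepsilon^2I)^{-1}$, whose norm on $\mathbb R$ is at most $1/(2\varepsilon)$. Define
$$
\Psi_\varepsilon=\begin{cases}
I-WZ_\varepsilon=\varepsilon^2(WW^*+\varepsilon^2I)^{-1}&\text{(error)},\\
Z_\varepsilon W=I-\varepsilon^2(W^*W+\varepsilon^2I)^{-1}&\text{(effort)}.
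\end{cases}
$$
The bounds on the degree and the values are immediate. In particular, $Z_\varepsilon$ and $\Psi_\varepsilon$ have no real poles.

For $\lambda\in\Lambda$, (4) gives $\hat e=W\hat u-\Delta ME_\lambda\omega_0$. Since $Z_\varepsilon\to W^\dagger$, (6) follows.

For $\lambda\notin\Lambda$, the point $i\lambda$ may be a pole of $W$. Choose $K$ with $A+BK$ Hurwitz and put
$$
\mathsf D=I+K(i\lambda I-A-BK)^{-1}B,\qquad \mathsf N=D+(C+DK)(i\lambda I-A-BK)^{-1}B .
$$
Then $W\mathsf D=\mathsf N$ as rational matrices. By (4), $\hat u=\mathsf D\zeta$ and $\hat e=\mathsf N\zeta$ with $\zeta=\hat u-K\hat x$. In the error problem, the identity $\Psi_\varepsilon\mathsf N=\varepsilon^2Z_\varepsilon^*\mathsf D$ gives $|\Psi_\varepsilon\hat e|\le\varepsilon|\hat u|/2$. In the effort problem, $\Psi_\varepsilon\mathsf D=Z_\varepsilon\mathsf N$ gives $\Psi_\varepsilon\hat u=Z_\varepsilon\hat e=0$. ∎

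**Theorem 2.** *In either problem, $|V_{\rm ls}\omega_0|\le\min\{2n+1,\sqrt\nu\}\,\gamma(\omega_0)$ for all $\omega_0$. Consequently,*
$$
\gamma_{\rm lin}\le\min\{2n+1,\sqrt\nu\}\,\gamma_* .
$$

*Proof.* By (6), $|V_{\rm ls}\omega_0|\le\sum_{\lambda\in\Lambda}|\hat v(\lambda)|$. The Cauchy–Schwarz and Bessel inequalities bound this by $\sqrt\nu\,\|v\|_a$.

For the other bound, write $\Psi_\varepsilon(\lambda)=\Psi_\varepsilon(\infty)+G(i\lambda)+G(i\lambda)^*$, with $G$ stable, strictly proper and of degree at most $n$. The Hankel singular values $s_j$ of $G$ are at most $\sup_{\mathbb R}\|\Psi_\varepsilon-I/2\|\le1/2$.

We use the estimate of [10]. The impulse response of $G$ has the Schmidt expansion $k(t+\tau)=\sum_js_jf_j(t)g_j(\tau)^*$ with $\|f_j\|_2=\|g_j\|_2=1$. Setting $\tau=t$ and integrating gives $\int_0^\infty\|k\|\,dt\le2\sum_js_j\le n$. Thus $\|c^\top\Psi_\varepsilon\|_{\mathcal W}\le2n+1$ for every real unit vector $c$.

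Filtering $v_q$ by a symbol $\psi$ and evaluating at $t=0$, we obtain from (5)
$$
\Big|\sum_\lambda q_\lambda\psi(\lambda)\hat v(\lambda)\Big|\le\|\psi\|_{\mathcal W}\,\|v\|_a . \tag{7}
$$
Take $\Gamma$ generated by $\Lambda$ and $\psi=c^\top\Psi_\varepsilon$. Let $\varepsilon\to0$ in this finite sum, and then let the order of $q$ grow. This gives $|c^\top V_{\rm ls}\omega_0|\le(2n+1)\|v\|_a$. ∎

### B. Ellipsoids

The factor $n$ in Theorem 2 is the norm of a filter on the whole frequency axis. The next lemma covers the axis by $O(n)$ sets, on each of which a cutoff reduces that norm to a constant. In general these sets are pairs of intervals.

**Lemma 2.** *Let $\psi$ be a rational row vector with $|\psi|\le1$ on $\mathbb R$. Suppose that $\psi(z)\prod_{j=1}^n(z-a_j)(z-\bar a_j)$ is polynomial, where $\operatorname{Im}a_j>0$. Then there are $O(n)$ functions $\varphi_l:\mathbb R\to[0,1]$ such that the sets $\{\varphi_l=1\}$ cover $\mathbb R$ and $\|\varphi_l\psi\|_{\mathcal W}\lesssim1$. All constants are absolute.*

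*Proof.* Consider the measure
$$
d\mu(\lambda)=\sum_{j=1}^n\frac{\operatorname{Im}a_j}{|\lambda-a_j|^2}\,d\lambda,\qquad\mu(\mathbb R)=\pi n.
$$
Let $\delta>0$ be a small absolute constant, fixed in Step 1. For $b\in\mathbb R$ and $0\le r<r'\le\infty$, call the set $\{\lambda:r\le|\lambda-b|\le r'\}$ a *light ring* if
$$
\mu\{\lambda:r/8\le|\lambda-b|\le8r'\}\le2\delta .
$$

*Step 1: for a light ring, $|\psi|\le2$ on the complex annulus $r/4\le|z-b|\le4r'$.*

Translate so that $b=0$. By symmetry of the hypotheses it suffices to treat $\operatorname{Im}z>0$. Put $\rho=|z|$ and $J=\{\lambda:\rho/2\le|\lambda|\le2\rho\}$. Let $\mu_j$ be the contribution of $a_j$ to $\mu(J)$, so that $\sum_j\mu_j\le2\delta$.

The number $\mu_j$ is the angle subtended by $J$ at $a_j$. On the half-annulus $3\rho/4\le|a|\le5\rho/4$, this angle has a positive absolute lower bound, by scaling and compactness. Choose $2\delta$ below that bound. Then no $a_j$ lies in the half-annulus, and so $|z-a_j|\ge(|a_j|+\rho)/9$. Also
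$$
\mu_j\ge\frac{3\rho\operatorname{Im}a_j}{4(|a_j|+\rho)^2}.
$$
Therefore
$$
\log\Big|\frac{z-\bar a_j}{z-a_j}\Big|\le\frac{2\operatorname{Im}z\,\operatorname{Im}a_j}{|z-a_j|^2}\le216\,\mu_j .
$$
By the maximum principle, $\psi(z)\prod_j(z-a_j)/(z-\bar a_j)$ has norm at most one in the upper half-plane. Hence $|\psi(z)|\le e^{432\delta}$, which is at most $2$ for small $\delta$.

*Step 2: each light ring has a suitable cutoff.*

Still with $b=0$, put
$$
\varphi(\lambda)=\beta(\lambda/r')\big(1-\beta(2\lambda/r)\big),
$$
omitting the corresponding factor if $r'=\infty$ or $r=0$. Then $\varphi=1$ on the ring, and each factor has bounded $\mathcal W$-norm.

By Step 1, the Laurent coefficients of $\psi$ on the annulus satisfy
$$
|\psi_0|\le2,\qquad|\psi_k|\le2(4r')^{-k},\qquad|\psi_{-k}|\le2(r/4)^k\qquad(k\ge1).
$$
The positive powers are absent if $r'=\infty$, and the negative powers are absent if $r=0$. Dilation and the $L^2$ bound on the $\mathcal W$-norm give
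$$
\|\lambda^k\beta(\lambda/r')\|_{\mathcal W}\lesssim k(2r')^k,\qquad
\|\lambda^{-k}(1-\beta(2\lambda/r))\|_{\mathcal W}\lesssim k(2/r)^k . \tag{8}
$$
Summing the Laurent series yields $\|\varphi\psi\|_{\mathcal W}\lesssim1+\sum_kk2^{-k}\lesssim1$.

*Step 3: $O(n)$ light rings cover $\mathbb R$.*

The count is in the spirit of well-separated decompositions [11]. Choose a nonempty set $X$ of $O(n)$ points such that each component of $\mathbb R\setminus X$, called a *gap*, has measure at most $\delta$.

For $b\in X$ and a side $\pm$, let $\ell\le\infty$ be the length of the adjacent gap. For each integer $j$ with $2^{j+1}\le\ell$, define the *shell*
$$
\{b\pm t:\ 2^j\le t\le\min(2^{j+1},\ell/2)\}.
$$
The shells cover $\mathbb R\setminus X$. Call a shell *crowded* if some $b'\in X$ satisfies $2^{j-3}\le|b'-b|\le2^{j+4}$.

For each crowded shell choose such a $b'$, and charge $2^{3-j}|I|$ to every gap $I$ between $b$ and $b'$. Each crowded shell pays at least one in total.

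A gap $I$ is charged at level $j$ only if $|I|\le2^{j+4}$, and only from points $b$ within $2^{j+4}$ of its midpoint. For a fixed level and side, the points $b$ are $2^{j+1}$-separated. So $I$ is charged at most $34$ times per level, and it receives at most
$$
34\sum_{j:\,2^{j+4}\ge|I|}2^{3-j}|I|\lesssim1 .
$$
There are therefore $O(n)$ crowded shells.

A crowded shell has length at most $2^j$ and distance at least $2^j$ from $X$. It is covered by four intervals of radius $2^{j-3}$ centered in it, and these are light rings with $r=0$.

For fixed $(b,\pm)$, the remaining shells form maximal runs $j_1\le j\le j_2$, possibly infinite. The number of runs exceeds the number of crowded shells for $(b,\pm)$ by at most one. A run lies in the ring with center $b$ and radii $2^{j_1}$ and $2^{j_2+1}$. The enlargement of this ring contains no point of $X\setminus\{b\}$, so it meets at most two gaps, and the ring is light. The point $b$ itself is covered by the run with $j_1=-\infty$. In total we have used $O(n)$ rings. ∎

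**Theorem 3.** *In either problem, if $\Omega$ is an invariant solid ellipsoid centered at the origin, then*
$$
\gamma_{\rm lin}\le\max_{\omega\in\Omega}|V_{\rm ls}\omega|\lesssim\min\{\sqrt n,\sqrt\nu\}\,\gamma_* .
$$

*Proof.* Change the generator coordinates so that $\Omega$ is the unit ball. By invariance, $S$ remains skew-symmetric. In view of Theorem 2, it suffices to show $|c^\top V_{\rm ls}|\lesssim\sqrt n\,\gamma_*$ for each real unit vector $c$.

The poles of $\Psi_\varepsilon$ are symmetric about $\mathbb R$, so Lemma 2 applies to $c^\top\Psi_\varepsilon$. It yields a partition of $\Lambda$ into $O(n)$ sets $\Lambda_l$, and cutoffs $\varphi_{l,\varepsilon}$ equal to one on $\Lambda_l$. Since $\Lambda$ has finitely many partitions, the partition is constant along some sequence $\varepsilon\to0$. Put $E^l=\sum_{\lambda\in\Lambda_l}E_\lambda$.

Let $w$ be a complex unit vector in the range of $E^l$, and let $\eta>0$. Both $\operatorname{Re}w$ and $\operatorname{Im}w$ lie in $\Omega$. Choose admissible trajectories for them with costs $v'$ and $v''$ of peak at most $\gamma_*+\eta$. By linearity, $v=v'+iv''$ satisfies (6) with $w$ in place of $\omega_0$.

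Apply (7) with $\psi=\varphi_{l,\varepsilon}c^\top\Psi_\varepsilon$. As $\varepsilon\to0$, the terms with $\lambda\notin\Lambda_l$ tend to zero, because $E_\lambda w=0$ and $|\varphi_{l,\varepsilon}|\le1$. On $\Lambda_l$ the cutoff equals one. Letting the order of $q$ grow and then $\eta\to0$, we get $|c^\top V_{\rm ls}w|\lesssim\gamma_*$.

The $E^l$ are mutually orthogonal projections with sum $I$. Hence
$$
|c^\top V_{\rm ls}|^2=\sum_l|c^\top V_{\rm ls}E^l|^2\lesssim n\gamma_*^2 .\qquad∎
$$

## V. Plants attaining the bounds

### A. Splitting a multisine between two channels

The construction is based on the Fefferman–Stein decomposition [12]. A signal of bounded mean oscillation equals $v_1+\mathcal Hv_2$ with $v_1$ and $v_2$ bounded, where $\mathcal H$ is the Hilbert transform, taken here with symbol $i\operatorname{sgn}\lambda$. We need such a decomposition for a signal with few tones, with $\mathcal H$ replaced by a filter of low order.

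For positive integers $R$ and $d$, put
$$
N=dR,\qquad\lambda_k=e^{k/d}\quad(k=0,\dots,N).
$$
Let $h$ be the reciprocal of a large absolute integer, fixed below, and let $a_j=e^{jh}$. Define
$$
F(s)=\frac h\pi\sum_{j=0}^{R/h}\frac{2a_js}{a_j^2-s^2},\qquad
F(i\lambda)=i\operatorname{sgn}(\lambda)\,\frac h\pi\sum_{j=0}^{R/h}\operatorname{sech}(\log|\lambda|-jh). \tag{9}
$$
This is the usual sinc-quadrature approximation of the sign function [13]. Since $\operatorname{sech}$ is unimodal with integral $\pi$, we have $|F(i\lambda)|\le1+h/\pi\le2$. Let $\mathcal F$ be the convolution operator with symbol $F(i\lambda)$. Its kernel is real, odd and integrable.

We use two classical facts, with $\|g\|_{H^1}=\|g\|_1+\|\mathcal Hg\|_1$.

* **Riesz factorization** [14]. If $g\in L^1(\mathbb R)$ has Fourier transform supported in $[0,\infty)$, then $g=G_1G_2$, where $G_1,G_2\in L^2$ have transforms supported in $[0,\infty)$ and $\|G_1\|_2\|G_2\|_2=\|g\|_1$.
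* **The $H^1$ multiplier theorem** [15, Ch. VII]. A symbol $\psi$ with $|\lambda^k\psi^{(k)}(\lambda)|\le\eta$ for $\lambda\ne0$ and $k=0,1,2$ defines an operator $H^1\to L^1$ of norm $\lesssim\eta$.

**Lemma 3.** *There is an absolute choice of $h$ with the following property. For all $R$, $d$ and $z\in\mathbb C^N$, the signal $f(t)=\operatorname{Re}\sum_{k=1}^Nz_ke^{i\lambda_kt}$ can be written as*
$$
f=v_1+\mathcal Fv_2,\qquad\|v_1\|_\infty+\|v_2\|_\infty\lesssim\kappa:=d\max_k|z_k|+|z|,
$$
*with $v_1$ and $v_2$ real.*

*Proof.* It suffices to prove, for real Schwartz functions $g$, that
$$
\Big|\int fg\Big|\lesssim\kappa\,(\|g\|_1+\|\mathcal Fg\|_1). \tag{10}
$$
Indeed, the Hahn–Banach theorem then represents the functional $(g,-\mathcal Fg)\mapsto\int fg$ by a pair $(v_1,v_2)\in(L^\infty)^2$ of norm $\lesssim\kappa$. Since the kernel of $\mathcal F$ is odd, this pair satisfies $f=v_1+\mathcal Fv_2$.

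Let $g_0$ be $g$ filtered by $\chi(\lambda)=\beta(e^{-R}\lambda)(1-\beta(2\lambda))$. We have $\|\chi\|_{\mathcal W}\lesssim1$ and $\chi(\pm\lambda_k)=1$, so $\int fg=\int fg_0$. Both $g_0$ and $\mathcal Hg_0$ are Schwartz functions.

*Step 1: $|\int fg_0|\lesssim\kappa\|g_0\|_{H^1}$.*

This is an inequality of Hardy–Paley–Fefferman type (cf. [16]), and we prove it directly. Apply Riesz factorization to $(g_0-i\mathcal Hg_0)/2$. By Plancherel's theorem there are $\phi_1,\phi_2\ge0$ in $L^2(0,\infty)$ with $\|\phi_1\|_2\|\phi_2\|_2\le\|g_0\|_{H^1}$ and
$$
\Big|\int fg_0\Big|\le\sum_{k=1}^N|z_k|\int_0^{\lambda_k}\phi_1(\tau)\phi_2(\lambda_k-\tau)\,d\tau .
$$
The intervals $(\lambda_{k-1},\lambda_k)$ are disjoint. By Cauchy–Schwarz, the parts with $\tau>\lambda_{k-1}$ contribute at most $|z|\,\|\phi_1\|_2\|\phi_2\|_2$ in total. The same holds for the parts with $\lambda_k-\tau>\lambda_{k-1}$.

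On the remaining parts, apply Cauchy–Schwarz with the weights $(\tau/(\lambda_k-\tau))^{\pm1/2}$. Since $\int_{\lambda_{k-1}}^{\lambda_k}d\lambda/\lambda=1/d$, monotonicity gives
$$
\sum_{k:\,\lambda_{k-1}>\tau}\sqrt{\frac{\tau}{\lambda_k-\tau}}
\le d\int_\tau^\infty\sqrt{\frac{\tau}{\lambda-\tau}}\,\frac{d\lambda}{\lambda}=\pi d .
$$
This bound applies to both factors. The remaining parts therefore contribute at most $\pi d\max_k|z_k|\,\|\phi_1\|_2\|\phi_2\|_2$.

*Step 2: $\|g_0\|_{H^1}\lesssim\|g\|_1+\|\mathcal Fg\|_1$.*

Let $F_\infty$ be the sum (9) extended over all $j\in\mathbb Z$, with operator $\mathcal F_\infty$. Apply the Riemann-sum bound
$$
\Big|h\sum_jG(\tau-jh)-\int G\Big|\le h\int|G'|
$$
to $\operatorname{sech}$ and its first two derivatives. It shows that $F_\infty(i\lambda)-i\operatorname{sgn}\lambda$ satisfies the hypothesis of the multiplier theorem with $\eta\lesssim h$. Fix $h$ so small that
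$$
\|(\mathcal F_\infty-\mathcal H)g_0\|_1\le\tfrac12\|g_0\|_{H^1}. \tag{11}
$$
This choice does not depend on $R$, $d$ or $g$.

To estimate the added terms, write
$$
\frac{a\lambda}{a^2+\lambda^2}=\frac\lambda a\cdot\frac{a^2}{a^2+\lambda^2}=\frac a\lambda\cdot\Big(1-\frac{a^2}{a^2+\lambda^2}\Big),
$$
and note that $\|a^2/(a^2+\lambda^2)\|_{\mathcal W}=1$. By (8) with $k=1$,
$$
\Big\|\chi(\lambda)\frac{a\lambda}{a^2+\lambda^2}\Big\|_{\mathcal W}\lesssim\min\{e^R/a,\ a\}.
$$
Summing over $j<0$ and $j>R/h$ gives
$$
\|(\mathcal F_\infty-\mathcal F)g_0\|_1\lesssim h\sum_{l\ge1}e^{-lh}\,\|g\|_1\le\|g\|_1 .
$$
Also $\|g_0\|_1\lesssim\|g\|_1$ and $\|\mathcal Fg_0\|_1\lesssim\|\mathcal Fg\|_1$. Combining these bounds with (11) and absorbing $\frac12\|g_0\|_{H^1}$ proves Step 2, and hence (10). ∎

### B. The lower bound

**Theorem 4.** *For either problem and every integer $R\ge1$, there is a stable transfer matrix $W$ of order $n\lesssim R$, without transmission zeros, with $1\le\|W(i\lambda)\|\le\sqrt5$ for all real $\lambda$. It has $(m,p)=(2,1)$ in the effort problem and $(m,p)=(1,2)$ in the error problem. It admits the following instances, which have $M_{\rm des}=0$ and satisfy the standing assumption:*

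*(a) $\nu=2R^2$, $\Omega$ is a product of unit discs, $\gamma_{\rm lin}\ge R^2/5$ and $\gamma_*\lesssim R$;*

*(b) $\nu=2R$, $\Omega$ is the unit ball, $\gamma_{\rm lin}\ge\sqrt{R/10}$ and $\gamma_*\lesssim1$.*

*Proof.* Identify $\omega\in\mathbb R^{2N}$ with $z\in\mathbb C^N$. Let the generator be $\dot z_k=i\lambda_kz_k$, $k=1,\dots,N$, with output $f=\operatorname{Re}\sum_kz_k$. Introduce the all-pass function
$$
\Phi(s)=\prod_{j=0}^{R/h}\frac{a_j-s}{a_j+s}.
$$
The plants are
$$
\begin{aligned}
&\text{effort:}&&W=\Phi\,[\,1\ \ F\,],&&y=W\big(u-(f,0)^\top\big),\\
&\text{error:}&&W=\Phi\,[\,-F\ \ 1\,]^\top,&&y=Wu+(f,0)^\top,
\end{aligned}
$$
with $W$ realized minimally.

The entries of $W$ are proper and have the common denominator $\prod_j(s+a_j)^2$. So $W$ is stable and $n\le2(R/h+1)$. The only zeros of $\Phi$ are the $a_j$, where $\Phi F\ne0$, so there are no transmission zeros. Also $\|W(i\lambda)\|^2=1+|F(i\lambda)|^2\in[1,5]$. Finally, $S$ has distinct eigenvalues and $M_{\rm open}$ annihilates none of its eigenvectors. The standing assumption therefore holds.

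*Nonlinear cost.* Take $(v_1,v_2)$ from Lemma 3. In the effort problem apply $u=(v_1,v_2)^\top$. The response that is bounded on $\mathbb R$ has $y=0$ almost everywhere.

In the error problem, let $u$ be $v_2$ filtered by $1/\Phi(i\lambda)$. This symbol has finite $\mathcal W$-norm, so $u$ is bounded. The bounded response is $y=(f-\mathcal Fv_2,v_2)^\top=(v_1,v_2)^\top$.

Both trajectories are admissible, and so
$$
\gamma(z)\lesssim d\max_k|z_k|+|z|. \tag{12}
$$

*Linear cost.* In either problem, a feasible moment has cost $V\omega=\operatorname{Re}\sum_kc_kz_k$, where $c_k\in\mathbb C^2$ satisfies
$$
c_{k,1}+F(i\lambda_k)c_{k,2}=1 .
$$
Thus $|c_k|\ge1/\sqrt5$.

For (a), take $d=R$ and $\Omega=\{z:|z_k|\le1\text{ for all }k\}$. Then (12) gives $\gamma_*\lesssim R$. Aligning the phases gives
$$
\max_\Omega|V\omega|\ge\max_{i=1,2}\sum_k|c_{k,i}|\ge\frac N{2\sqrt5}\ge\frac{R^2}5 .
$$
For (b), take $d=1$ and $\Omega=\{z:|z|\le1\}$. Then (12) gives $\gamma_*\lesssim1$, whereas
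$$
\max_\Omega|V\omega|^2\ge\max_{i=1,2}\sum_k|c_{k,i}|^2\ge\frac R{10}.\qquad∎
$$

Questions 2 and 3 can now be answered.

**Corollary 1.** *Fix either problem. Let $\varrho(n,\nu)$ be the least number $\varrho\ge1$ such that $\gamma_{\rm lin}\le\varrho\gamma_*$ for all instances that satisfy the standing assumption and have orders at most $n$ and $\nu$. Define $\varrho_{\rm ell}(n,\nu)$ in the same way for solid ellipsoids centered at the origin. Then*
$$
\varrho(n,\nu)=\Theta(\min\{n,\sqrt\nu\}),\qquad\varrho_{\rm ell}(n,\nu)=\Theta(\min\{\sqrt n,\sqrt\nu\}),
$$
*with absolute constants.*

*Proof.* The upper bounds are Theorems 2 and 3. For the lower bounds, use the largest $R$ for which the relevant instance of Theorem 4 fits within the given orders. If $R=1$ does not fit, the minimum is bounded by an absolute constant, and $\varrho,\varrho_{\rm ell}\ge1$ suffices. ∎

*Remark 1.* For LTI compensators, the loss in Theorem 4(a) already occurs for one given disturbance. Since $e^{1/R}$ is transcendental, the frequencies $\lambda_k$ are rationally independent. The orbit of $z=(1,\dots,1)$ is therefore dense in the torus $|z_k|=1$, on which the lower bound in the proof is attained.

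*Remark 2.* A large improvement requires a high polynomial degree. Suppose that $\Omega$ is convex and symmetric and that $\pi$ is a steady state of degree $k\ge1$. Its linear part gives a feasible moment. Bernstein's inequality for $r\mapsto\pi_v(r\omega)$ on $[-1,1]$ then yields $\gamma_{\rm lin}\le k\max_\Omega|\pi_v|$. Thus, in Theorem 4(a), coming within a constant factor of $\gamma_*$ requires a degree at least proportional to $R$.

## VI. Numerical Example

The compensators of Theorem 1 generalize third-harmonic injection, as the following hand-computable error problem shows. Let
$$
W(s)=\frac{s^2+1}{(s+1)^2},\qquad y=Wu+\operatorname{Re}z,\qquad\dot z=iz,
$$
with $\Omega=\{|z|\le1\}$ and $M_{\rm des}=0$. Since $W(i)=0$, we have $\mathcal T_S=0$ and $\gamma_{\rm lin}=1$.

Because $W(3i)=4/(4-3i)$, the cubic steady-state input $\pi_u=-\operatorname{Re}\big((4-3i)z^3\big)/24$ gives the error $\operatorname{Re}(z-z^3/6)$. Its peak on $\Omega$ is $\sqrt3/2\approx0.866$.

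For $z(0)=1$, every admissible error satisfies $1=2\langle e\cos t\rangle\le(4/\pi)\|e\|_a$. Rescaled Fejér means of a square wave approach this bound. Hence $\gamma_*=\pi/4\approx0.785$.

## VII. Conclusion

For neutrally stable generators, optimizing over moments can miss the best peak error or peak input by a factor of order $\min\{n,\sqrt\nu\}$, and by no more. In the spectral norm the sharp order is $\min\{\sqrt n,\sqrt\nu\}$. The least-squares moment meets both guarantees. The loss persists under linear time-varying compensation, and an observer followed by a polynomial feedforward term removes it to any accuracy.

The results assume an exact model, and the absolute constants have not been optimized. The extremal examples use frequencies whose largest ratio grows exponentially with the plant order. The sharp loss under a bound on this ratio, and the polynomial degree sufficient to recover it, remain to be determined.
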